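# A scalable sequential adaptive cubic regularization algorithm with arbitrary Hessian approximations for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei, Lin, Shao, Louzeiro and Zhu proved that their algorithm $\mathrm{SSARC_qK}$ drives the constraint violation and the reduced gradient to zero, provided that the Hessian approximations $B_k$ are bounded and the reduced gradient is uniformly continuous. We modify the algorithm so that both hypotheses can be deleted. For every sequence of symmetric matrices, the two limits hold and an $\epsilon$-KKT point is found in $O(\epsilon^{-2})$ iterations. On analytic or definable problems with uniformly regular constraints, bounded iterates converge to a single KKT point. Under Lipschitz second derivatives and the same regularity, we bound the iteration count in terms of the individual errors of the $B_k$. In particular, the $O(\epsilon^{-3/2})$ bound known for exact Hessians survives if the matrices are accurate on any positive fraction of the iterations and arbitrary on the rest. For the Powell symmetric Broyden update we obtain bounded matrices and superlinear convergence to possibly nonisolated solutions.

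## 1 Introduction

Adaptive cubic regularization [2, 3] is a standard way to globalize Newton-type methods. Dussault, Migot and Orban [4] lowered the cost of its subproblems by solving many shifted systems with one Lanczos process. Pei et al. [1] carried this idea to equality constraints. Their main theorem states that $c(x_k)\to0$ and $Z_k^Tg_k\to0$. It requires bounded matrices $B_k$, gives no rate, and does not assert that the iterates converge.

Rates are now known for second-order methods. Dimou and O'Neill [5] proved a bound $O(\max\{\epsilon_g^{-3/2},\epsilon_c^{-1},\epsilon_H^{-3}\})$ and local quadratic convergence for a sequential cubic method. They use the exact Hessian and leave approximations to future work. An $O(\epsilon^{-3/2})$ bound for another composite-step method is given in [6].

Boundedness is hard to verify for quasi-Newton matrices. For trust regions, Powell [7], Toint [8] and Yuan [9] replaced it by growth conditions, under which the *lower* limit of the criticality measure is zero. Without constraints, Diouane, Habiboullah and Orban [10] obtained the sharp bound $O(\epsilon^{-2/(1-q)})$ when $\|B_k\|=O(k^q)$ with $q<1$, and an exponential bound when $q=1$. Convergence of the iterates under Łojasiewicz-type inequalities is studied in [11] for descent methods and in [12] for variants of SQP. Such inequalities are combined with quasi-Newton updates for composite problems in [13, 14].

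We give a variant of $\mathrm{SSARC_qK}$ with the following properties.

- The conclusion of [1] holds for **every** sequence of symmetric $B_k$, without the uniform continuity assumption (Theorems 1 and 2).
- Under the Kurdyka–Łojasiewicz inequality and uniform regularity, the iterates have finite length, again for every sequence $B_k$ (Theorem 3).
- An $\epsilon$-KKT point is reached once $\sum_k(\delta_k+\sqrt\epsilon)^{-1}$ exceeds $C\epsilon^{-2}$, where $\delta_k$ is the error of $B_k$ along two directions (Theorem 4). The first-order rate of [5, 6] is the case $\delta_k=0$.
- With the Powell symmetric Broyden (PSB) update, no safeguard is needed, and boundedness of $B_k$ becomes a conclusion (Theorem 5).

To our knowledge these results are new for equality constrained optimization. Several ingredients are borrowed. The composite step and the scaled merit function follow [1]. Test (T2) below adapts the gradient-times-step term of Hamad and Hinder [15], which is related to the descent condition of [11]. Second-order corrections [16] and falling back on a gradient step are classical.

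Section 2 describes the algorithm and Section 3 proves global convergence. Section 4 treats complexity and quasi-Newton updates. Section 5 gives examples, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

## 2 Development of the algorithm

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ be continuously differentiable. The problem is
$$\min f(x)\quad\text{subject to}\quad c(x)=0.\tag{1}$$
Write $g=\nabla f$, $J$ for the Jacobian of $c$, and $\mathcal L(x,y)=f(x)-y^Tc(x)$. A subscript $k$ denotes evaluation at $x_k$. As in [1], each $J_k$ has full row rank, and the columns of $Z_k$ are an orthonormal basis of its null space. Put $J_k^+=J_k^T(J_kJ_k^T)^{-1}$ and
$$\chi(x)=\min_y\|\nabla_x\mathcal L(x,y)\|,\qquad \chi_k=\|Z_k^Tg_k\|,\qquad \mathrm{Res}_k=\max\{\chi_k,\|c_k\|\}.$$
We call $x_k$ an $\epsilon$-KKT point if $\mathrm{Res}_k\le\epsilon$. Fix parameters $\Delta,\beta,\mu_{-1}>0$ and $\eta\in(0,1/16]$.

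**Vertical step.** Let $v_k^c=-J_k^+c_k$. Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ for which $v_k=\alpha_kv_k^c$ satisfies
$$\|v_k\|\le\Delta,\qquad \|c(x_k+v_k)\|\le(1-\alpha_k/2)\|c_k\|.\tag{2}$$
Put $\nu_k=\alpha_k\|c_k\|$. Take the least $\mu_k\in\{\mu_{k-1},2\mu_{k-1},4\mu_{k-1},\dots\}$ with
$$f(x_k+v_k)-f_k\le\mu_k\nu_k/4.\tag{3}$$
The merit function $\phi_k=f+\mu_k\|c\|$ then satisfies
$$\phi_k(x_k)-\phi_k(x_k+v_k)\ge\mu_k\nu_k/4.\tag{4}$$

**Horizontal step.** Given a symmetric matrix $B$, put $a=Z_k^Tg_k$ and $A=Z_k^TBZ_k$. We use the models
$$a^Tu+\tfrac12u^TAu+\tfrac{2^j}{3\beta}\|u\|^3,\qquad j=0,1,\dots$$
Unlike [1], we omit the cross term $Bv_k$. If $a=0$, the only trial is $(u,\lambda)=(0,0)$, and it is acceptable in the sense defined below by (4). Otherwise, $\ell$ Lanczos steps give
$$AQ=QT+t_\ell qe_\ell^T,\qquad Qe_1=a/\|a\|.$$
Here $Q$ has orthonormal columns, $Q^Tq=0$, $\|q\|=1$ unless $t_\ell=0$, and $T$ is tridiagonal with positive off-diagonal entries $t_1,\dots,t_{\ell-1}$. For $\lambda>\max\{0,-\lambda_{\min}(T)\}$, define
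$$u(\lambda)=-\|a\|Q(T+\lambda I)^{-1}e_1,\qquad r(\lambda)=a+(A+\lambda I)u(\lambda).$$
*Trial $j$* is the pair $(u,\lambda)$ with $u=u(\lambda)$ and $\|u\|=2^{-j}\beta\lambda$. Trial $j-1$ is its *predecessor*. We stop the Lanczos process at any $\ell$ for which trial $0$ satisfies $\|r\|\le\lambda\|u\|$. This occurs at the latest when $t_\ell=0$. The next lemma shows that this one run serves all trials.

**Lemma 1.** *Let $a\neq0$. Every trial $(u,\lambda)$ exists, is unique, and satisfies*
$$\|r\|\le\lambda\|u\|,\qquad r^Tu=0,\qquad a^Tu<0.\tag{5}$$
*If $(u',\lambda')$ is its predecessor, then*
$$\lambda'\le\lambda\le2\lambda',\qquad\|u\|\le\|u'\|\le2\|u\|,\qquad a^Tu'\le a^Tu.\tag{6}$$

*Proof.* Let $\theta_i$ be the eigenvalues of $T$, and $w_i$ the squared first components of its unit eigenvectors. Since $T$ is unreduced, all $w_i$ are positive. The functions
$$\|u(\lambda)\|^2=\|a\|^2\sum_i\frac{w_i}{(\theta_i+\lambda)^2},\qquad -a^Tu(\lambda)=\|a\|^2\sum_i\frac{w_i}{\theta_i+\lambda}$$
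are positive and decreasing, and $\|u(\lambda)\|/\lambda$ decreases strictly from $\infty$ to $0$. This gives existence and uniqueness. It also gives (6), because $\|u'\|/\lambda'=2\|u\|/\lambda$.

The residual is $r(\lambda)=\pm\|a\|\,t_1\cdots t_\ell\,q/\prod_i(\theta_i+\lambda)$. Hence $r^Tu=0$, and
$$\frac{\|r(\lambda)\|}{\|u(\lambda)\|}=t_1\cdots t_\ell\Big(\sum_iw_i\prod_{l\ne i}(\theta_l+\lambda)^2\Big)^{-1/2}$$
is nonincreasing in $\lambda$. So the residual bound passes from trial $0$ to all trials. ∎

**Acceptance.** For a trial $(u,\lambda)$, put $d=v_k+Z_ku$ and $z_0=x_k+d$, and make two corrections
$$z_{i+1}=z_i-J_k^+\big(c(z_i)-(1-\alpha_k)c_k\big),\qquad i=0,1.\tag{7}$$
The trial point is $x^+=z_2$ if $\|z_2-z_0\|\le\|d\|$ and $\phi_k(z_2)\le\phi_k(z_0)$. Otherwise it is $x^+=z_0$. With $D=\mu_k\nu_k+\lambda\|u\|^2$, the trial is *acceptable* if
$$\|u\|\le\Delta\quad\text{and}\quad\phi_k(x_k)-\phi_k(x^+)\ge\eta D,\tag{T1}$$
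$$\eta\min\{\chi(x^+),\ \chi_k+\|u\|\}\,\|u\|\le D.\tag{T2}$$
The procedure $\mathrm{Search}(B)$ returns an acceptable trial that either is trial $0$ or has an unacceptable predecessor.

**Algorithm 1.** For $k=0,1,\dots$, while $\mathrm{Res}_k>0$:

1. Compute $v_k$ and $\mu_k$ from (2) and (3).
2. Choose any symmetric $B_k$ and run $\mathrm{Search}(B_k)$. Denote its output by $\bar u,\bar x,\bar D$.
3. (Safeguard.) If $\bar D<\max\{\chi(\bar x)^2,\chi_k^4\}$, also run $\mathrm{Search}(0)$, and keep the output with the larger $D$.
4. Let $x_{k+1}$ be the trial point that was kept.

The *plain version* omits Step 3, and the *safeguarded version* includes it. We write $u_k,d_k,D_k$ for the trial that was kept, and put
$$s_k=x_{k+1}-x_k,\qquad m_k=\min\{\chi_k,\chi_{k+1}\}.$$

## 3 Global convergence

Suppose that the algorithm does not stop, so that every $D_k$ is positive. Let $N_k$ be the closed ball of radius $4\Delta$ about $x_k$. It contains every trial point with $\|u\|\le\Delta$. We keep the labels of [1], making the neighborhood in (A2) explicit.

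**(A1)** $f_k\ge f_{\min}$ for all $k$, and $\{g_k\}$ and $\{c_k\}$ are bounded.

**(A2)** $g$, $c$ and $J$ are $L$-Lipschitz on every $N_k$.

**(A4)** $\|v_k^c\|\le\kappa_{\rm n}\|c_k\|$ for all $k$.

These three assumptions are in force throughout. They give $\|g\|\le G$ on every $N_k$ for some $G$. The other assumptions of [1] are (A3), that $\{B_k\}$ is bounded, and a slightly stronger form of the following.

**(A5)** $\chi_{k_i}-\chi_{l_i}\to0$ whenever $x_{k_i}-x_{l_i}\to0$.

We never use (A3), and (A5) is used only for the plain version. The letter $C$ denotes positive constants that may change from line to line. They never depend on $k$ or $\epsilon$. Up to Theorem 2, and in Lemmas 5 and 6 and Theorem 4, they depend only on the parameters, the constants in the assumptions, the dimensions and $f_0-f_{\min}$. Always $\epsilon\in(0,1]$.

### 3.1 Preliminary results

**Lemma 2.** *We have $\alpha_k\ge1/C$, and $\alpha_k=1$ when $\|c_k\|$ is small enough. The sequence $\mu_k$ is eventually constant and is bounded by $\mu_{\max}=\max\{\mu_{-1},8G\kappa_{\rm n}\}$. Every trial satisfies*
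$$\|c_k\|+\|v_k\|+\|u\|^3\le CD,\qquad\|x^+-x_k\|\le2(\|v_k\|+\|u\|).\tag{8}$$

*Proof.* If $\alpha\le1$ and $\alpha\|v_k^c\|\le\Delta$, then
$$\|c(x_k+\alpha v_k^c)\|\le(1-\alpha)\|c_k\|+\tfrac12L\kappa_{\rm n}^2\alpha^2\|c_k\|^2.$$
So (2) holds whenever $\alpha\|c_k\|\le\min\{\Delta/\kappa_{\rm n},1/(L\kappa_{\rm n}^2)\}$. This proves the claims on $\alpha_k$.

Since $\|v_k\|\le\kappa_{\rm n}\nu_k$, condition (3) holds whenever $\mu_k\ge4G\kappa_{\rm n}$. This proves the claims on $\mu_k$. Finally, (8) follows from $\lambda\ge\|u\|/\beta$ and $\|x^+-z_0\|\le\|d\|$. ∎

For a trial, let $b(u)=\|Au\|/\|u\|$, with $b(0)=0$. Let $b_k=b(\bar u)$, so that $b_k\le\|B_k\|$.

**Lemma 3.** *For every symmetric $B$, the search terminates, and its output satisfies*
$$\chi_k\le C(1+b(u))\|u\|.\tag{9}$$

*Proof.* Assume $a\ne0$. Put $C_1=L(1+\mu_{\max})$ and $r_0=\min\{\Delta,\mu_{-1}/(8\kappa_{\rm n}C_1)\}$. Expand $f$ and $c$ from $x_k+v_k$ to $z_0$, using $J_kZ_k=0$. For $\|u\|\le\Delta$ this gives
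$$\phi_k(z_0)-\phi_k(x_k+v_k)\le a^Tu+C_1(\|v_k\|+\|u\|)\|u\|.$$
By (4), every trial with $\|u\|\le r_0$ therefore satisfies
$$\phi_k(x_k)-\phi_k(x^+)\ge\mu_k\nu_k/8-a^Tu-C_1\|u\|^2.\tag{10}$$

Let $\Lambda=\max\{2,16C_1,4G/r_0\}$. We claim that if $\lambda\ge\max\{2b(u),\Lambda\}$, then the predecessor $(u',\lambda')$ is acceptable. By (5),
$$-a^Tu=u^TAu+\lambda\|u\|^2\ge\tfrac12\lambda\|u\|^2,\qquad\chi_k\le(b(u)+2\lambda)\|u\|\le\tfrac52\lambda\|u\|.$$
The first inequality and (6) give $\|u'\|\le4G/\lambda\le r_0$ and $-a^Tu'\ge\lambda\|u'\|^2/8$. By (10), the predecessor decreases $\phi_k$ by at least $\mu_k\nu_k/8+\lambda\|u'\|^2/16$, which gives (T1). The second inequality gives $\chi_k+\|u'\|\le3\lambda\|u'\|\le6\lambda'\|u'\|$, which gives (T2). The claim follows.

Thus, if trial $j$ is unacceptable, trial $j+1$ has $\lambda\le C(1+\|A\|)$. Since that trial also satisfies $\chi_k\le(\|A\|+2\lambda)2^{-j-1}\beta\lambda$, we obtain
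$$2^j\le C(1+\|A\|)^2/\chi_k.$$
So all large $j$ are acceptable. The output has $\lambda\le\max\{2b(u),\Lambda,\Delta/\beta\}$, where the last term covers trial $0$. Now (9) follows from $\chi_k\le(b(u)+2\lambda)\|u\|$. ∎

By doubling $j$ and then bisecting, a search needs only $O(1+\log\log(3+(1+\|B\|)/\chi_k))$ trials.

**Lemma 4.** *In both versions,*
$$\sum_kD_k\le C,\qquad m_k\|u_k\|\le D_k/\eta.\tag{11}$$
*Moreover,*
$$m_k^2\le C(1+b_k)D_k\ \ \text{(plain)},\qquad m_k^2+\chi_k^4\le CD_k\ \ \text{(safeguarded)}.\tag{12}$$
*If Step 3 runs $\mathrm{Search}(0)$, then $\chi_k^2\le CD_k$.*

*Proof.* Let $\Phi_k=(f_k-f_{\min})/\mu_k+\|c_k\|\ge0$. Since $\mu_{k+1}\ge\mu_k$, (T1) gives $\Phi_{k+1}\le\Phi_k-\eta D_k/\mu_{\max}$. This and (T2) prove (11). The plain case of (12) follows on multiplying (9) by $m_k$.

For $B=0$ and $a\ne0$ we have $u=-a/\lambda$ and $b(u)=0$. Hence $D\ge\chi_k\|u\|\ge\chi_k^2/C$ by (9). This proves the last assertion, and it proves (12) when $\mathrm{Search}(0)$ is run, because $\chi_k\le G$. If it is not run, then $D_k\ge\max\{\chi_{k+1}^2,\chi_k^4\}$ by Step 3. ∎

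### 3.2 Feasibility

**Theorem 1.** *In both versions, for every sequence $\{B_k\}$, we have $\sum_k\|c_k\|\le C$ and $s_k\to0$. In particular $c(x_k)\to0$.*

*Proof.* Combine (8) and (11). ∎

At most $C/\epsilon$ iterates thus have $\|c_k\|>\epsilon$. Consequently,
$$\min\{\mathrm{Res}_k,\mathrm{Res}_{k+1}\}>\epsilon\ \Longrightarrow\ m_k>\epsilon,\quad\text{apart from at most }C/\epsilon\text{ indices }k.\tag{13}$$

### 3.3 Optimality

**Theorem 2.** *Let (A1), (A2) and (A4) hold, and let $\{B_k\}$ be any sequence of symmetric matrices.*

*(a) The safeguarded version satisfies $\lim_k\|Z_k^Tg_k\|=0$, and $\mathrm{Res}_k\le\epsilon$ for some $k\le C\epsilon^{-2}$.*

*(b) In the plain version under (A5), $\lim_k\|Z_k^Tg_k\|$ exists. It is zero if $\sum_k(1+b_k)^{-1}=\infty$.*

*Proof.* (a) By (11) and (12), $\sum\chi_k^4\le C$ and $\sum m_k^2\le C$. The first sum gives the limit. The second sum and (13) give the iteration bound.

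(b) Suppose that $\liminf\chi_k<\theta<\theta'<\limsup\chi_k$. Then there are $k_i\le l_i$ with $k_i\to\infty$ such that
$$\chi_{k_i}>\theta',\qquad\chi_k>\theta\ \ (k_i\le k\le l_i),\qquad\chi_{l_i+1}\le\theta.$$
For $k_i\le k<l_i$, (8) and (11) give $\|s_k\|\le C(1+1/\theta)D_k$. Hence
$$\|x_{l_i+1}-x_{k_i}\|\le C(1+1/\theta)\sum_{k\ge k_i}D_k+\|s_{l_i}\|\to0,$$
which contradicts (A5). So the limit exists. If it is positive, (11) and (12) make $(1+b_k)^{-1}$ summable. ∎

### 3.4 Convergence of the iterates

From now on we also assume uniform regularity, as is usual in complexity analyses.

**(A6)** The smallest singular value of $J_k$ is at least $\sigma>0$ for all $k$.

The multipliers $y_k=(J_k^+)^Tg_k$ are then bounded. Using $y_k$ in the definition of $\chi(x)$ gives
$$\chi(x)\le\chi_k+C\|x-x_k\|\qquad(x\in N_k).\tag{14}$$
In particular (A5) holds. By (8) and (14), a trial with $\|u\|\le\Delta$ has $\chi(x^+)\le C\min\{\chi(x^+),\chi_k+\|u\|\}+C\|v_k\|$. So every acceptable trial satisfies
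$$\chi(x^+)\|u\|\le CD.\tag{15}$$

Let $x_*$ be a cluster point of $\{x_k\}$, and put $f_*=f(x_*)$. Then $c(x_*)=0$ and $J(x_*)$ has full row rank. We use the Kurdyka–Łojasiewicz inequality on the feasible set.

**(KL)** There is a continuous concave $\psi:[0,\bar t)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\bar t)$, such that
$$\psi'(f(z)-f_*)\,\chi(z)\ge1$$
for all feasible $z$ near $x_*$ with $f(z)>f_*$.

This holds whenever $f$ and $c$ are real analytic, or definable in an o-minimal structure; see [17], applied to $f$ plus the indicator of the feasible set near $x_*$.

**Theorem 3.** *Let (A1), (A2) and (A6) hold, and let (KL) hold at a cluster point $x_*$. In both versions, for every sequence $\{B_k\}$,*
$$\sum_k\|d_k\|<\infty\qquad\text{and}\qquad x_k\to x_*.$$
*The limit is a KKT point in the safeguarded version. It is one in the plain version if $\sum_k(1+b_k)^{-1}=\infty$.*

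*Proof.* Near $x_*$ the function $\chi$ is Lipschitz. By the implicit function theorem, each $x$ near $x_*$ is within $C\|c(x)\|$ of a feasible point. Take $k$ so large that $\mu_k$ is constant, and put $e_k=\phi_k(x_k)-f_*$. Then $e_k$ decreases to $0$ and $\eta D_k\le e_k-e_{k+1}$.

Let $V$ be a small ball about $x_*$, and suppose $x_{k+1}\in V$. Choose a feasible $z$ with $\|z-x_{k+1}\|\le C\|c_{k+1}\|$. Since $\|c_{k+1}\|\le CD_{k+1}$, there is $C_2\ge1$ with
$$f(z)-f_*\ge e_{k+1}-C\|c_{k+1}\|\ge e_k-C_2(e_k-e_{k+2}).$$

*Case 1: $e_k-e_{k+2}\ge e_k/(2C_2)$.* By (8),
$$\|u_k\|\le Ce_k^{1/3}\le C\big(e_k^{1/3}-e_{k+2}^{1/3}\big).$$

*Case 2: $e_k-e_{k+2}<e_k/(2C_2)$.* Then $f(z)-f_*\ge e_k/2$. Since $\psi'$ is nonincreasing, (KL) gives
$$1\le\psi'(e_k/2)\big(\chi_{k+1}+C\|c_{k+1}\|\big).$$
Multiply by $\|u_k\|\le\Delta$, and use (15), (8) and concavity:
$$\|u_k\|\le C\psi'(e_k/2)(e_k-e_{k+2})\le C\big(\psi(e_k/2)-\psi(e_{k+2}/2)\big).$$

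Put $\Psi(t)=t+t^{1/3}+\psi(t/2)$. As $\|v_k\|\le C(e_k-e_{k+1})$, both cases give
$$\|s_k\|\le2\|d_k\|\le C\big(\Psi(e_k)-\Psi(e_{k+2})\big)\qquad\text{if }x_{k+1}\in V.\tag{16}$$

Let $R$ be the radius of $V$. Choose $K$ with $\|x_K-x_*\|+2C\Psi(e_K)<R/2$ and $\|s_k\|<R/2$ for all $k\ge K$. If $x_K,\dots,x_k$ are within $R/2$ of $x_*$, then $x_{k+1}\in V$. Summing (16) then shows that $x_{k+1}$ is also within $R/2$ of $x_*$. By induction, (16) holds for all $k\ge K$. Hence $\sum\|d_k\|<\infty$, and
$$\|x_k-x_*\|\le C\Psi(e_k)\qquad(k\ge K).\tag{17}$$
The last assertions follow from Theorem 2. ∎

## 4 Complexity and quasi-Newton updates

We keep (A6). Where stated, we add the following assumption.

**(A7)** $\nabla^2f$ and the $\nabla^2c_i$ exist and are $L$-Lipschitz on every $N_k$.

Under (A7), put $H_k=\nabla^2_{xx}\mathcal L(x_k,y_k)$. These matrices are bounded. Since (A6) gives $\|y_{k+1}-y_k\|\le C\|s_k\|$, we also have $\|H_{k+1}-H_k\|\le C\|s_k\|$. Define
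$$\delta(u)=\frac{\|Z_k^T(B_k-H_k)Z_ku\|}{\|u\|},\qquad\delta(0)=0.$$
Let $\delta_k$ be the larger of the values of $\delta$ at $\bar u$ and at its predecessor, if there is one. Thus $\delta_k\le\|B_k-H_k\|$.

### 4.1 Preliminary results

**Lemma 5.** *There is $r_1>0$ such that every trial with $\|d\|\le r_1$ satisfies*
$$\|z_2-z_0\|\le C\|d\|^2,\qquad\|c(z_2)-(1-\alpha_k)c_k\|\le C\|d\|^4,\qquad\phi_k(x^+)\le\phi_k(z_2).$$
*Every trial with $\|u\|\le\Delta$ satisfies $\|x^+-z_0\|\le C\|d\|^2$, and hence*
$$\|x^+-x_k-Z_ku\|\le C(\|v_k\|+\|u\|^2).\tag{18}$$

*Proof.* Let $R_i=c(z_i)-(1-\alpha_k)c_k$. Since $J_kd=-\alpha_kc_k$, we have $\|R_0\|\le L\|d\|^2/2$. By (7), $\|z_{i+1}-z_i\|\le\|R_i\|/\sigma$ and
$$R_{i+1}=c(z_{i+1})-c(z_i)-J_k(z_{i+1}-z_i).$$
So $\|R_{i+1}\|\le2L\|d\|\|R_i\|/\sigma$ as long as $z_i$ and $z_{i+1}$ are within $2\|d\|$ of $x_k$. For small $\|d\|$ this gives the first two bounds and $\|z_2-z_0\|\le\|d\|$. The third bound then follows from the choice of $x^+$. If $\|d\|>r_1$, use $\|x^+-z_0\|\le\|d\|\le\|d\|^2/r_1$. ∎

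**Lemma 6.** *Under (A7), the output of $\mathrm{Search}(B_k)$ satisfies*
$$\chi(\bar x)\le C\big(\delta_k\|\bar u\|+\|\bar u\|^2+\|v_k\|\big),\tag{19}$$
$$\chi(\bar x)^2\le C_3\big(\delta_k+\sqrt{\chi(\bar x)}\big)\bar D\tag{20}$$
*for some constant $C_3$.*

*Proof.* Consider any trial with $\|u\|\le\Delta$, and let $s=x^+-x_k$. We have
$$\nabla_x\mathcal L(x^+,y_k)=Z_ka+H_ks+O(\|s\|^2).$$
Write $H_ks=Z_kZ_k^TH_ks+J_k^Ty'$, where $\|y'\|\le C\|s\|$. Using the multiplier $y_k+y'$ gives $\chi(x^+)\le\|a+Z_k^TH_ks\|+C\|s\|^2$. By (5) and (18),
$$\chi(x^+)\le\big(2\lambda+\delta(u)+C_4\|u\|\big)\|u\|+C_4\|v_k\|.\tag{21}$$

Now let $\|d\|\le r_1$. The vector $z_2-x_k-Z_ku$ lies in the range of $J_k^T$. Taylor's formula for $\mathcal L(\cdot,y_k)$ and Lemma 5 therefore give
$$f(z_2)-f_k\le a^Tu+\tfrac12u^TZ_k^TH_kZ_ku-\alpha_ky_k^Tc_k+C\big(\|v_k\|\|d\|+\|u\|^3\big).$$
We use three further facts, which follow from (3), Lemma 5 and (5) respectively:
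$$-\alpha_ky_k^Tc_k=g_k^Tv_k\le\mu_k\nu_k/4+L\|v_k\|^2/2,$$
$$\|c(z_2)\|\le\|c_k\|-\nu_k+C\|d\|^4,$$
$$-a^Tu-\tfrac12u^TAu=\tfrac12(\lambda\|u\|^2-a^Tu)\ge\tfrac12\lambda\|u\|^2.$$
Recall that $\|v_k\|\le\kappa_{\rm n}\nu_k$. After enlarging $C_4$, there is thus $r_2\in(0,\min\{r_1,\Delta\}]$ such that $\|d\|\le r_2$ implies $C_4\|v_k\|\|u\|\le\mu_k\nu_k$ and
$$\phi_k(x_k)-\phi_k(x^+)\ge\tfrac12\mu_k\nu_k+\tfrac12\big(\lambda-\delta(u)-C_4\|u\|\big)\|u\|^2.$$
Together with (21), this shows that
$$\|d\|\le r_2\ \text{ and }\ \lambda\ge2\delta(u)+2C_4\|u\|\quad\Longrightarrow\quad\text{the trial is acceptable}.\tag{22}$$

Apply this to the output $(\bar u,\bar\lambda)$. If it is trial $0$, then $\bar\lambda=\|\bar u\|/\beta$. If its predecessor has $\|d'\|\le r_2$, then (6) and (22) give $\bar\lambda\le4\delta_k+8C_4\|\bar u\|$. In either case (21) yields (19). In the remaining case $\|v_k\|+2\|\bar u\|>r_2$, and (19) follows from $\chi(\bar x)\le G$.

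One of the three terms in (19) is at least $\chi(\bar x)/C$. If it is the first, (15) gives $\chi(\bar x)^2\le C\delta_k\bar D$. Otherwise (8) and $\chi(\bar x)\le G$ give $\chi(\bar x)^{3/2}\le C\bar D$. This proves (20). ∎

### 4.2 Iteration bounds

**Theorem 4.** *Let (A1), (A2), (A6) and (A7) hold. In both versions, if $\mathrm{Res}_k>\epsilon$ for $k=0,\dots,K$, then*
$$\sum_{k<K}\frac1{\delta_k+\sqrt\epsilon}\le C\epsilon^{-2}.$$

*Proof.* The exceptional indices in (13) contribute at most $C\epsilon^{-3/2}$. By (11), it suffices to show that $m_k>\epsilon$ implies
$$\epsilon^2\le C(\delta_k+\sqrt\epsilon)D_k.\tag{23}$$
If $\mathrm{Search}(0)$ is not run, this follows from (20), because $t^2/(\delta_k+\sqrt t)$ increases with $t$.

Suppose that it is run, and let $\delta_*=\min\{1,1/(2C_3)\}$. If $\delta_k\ge\delta_*$, then (23) follows from $\chi_k^2\le CD_k$. If $\delta_k<\delta_*$, then $b_k\le C$, so (8) and (9) give $\chi_k^3\le C\bar D$. By Step 3, one of two things happens.

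- If $\bar D<\chi_k^4$, then $\chi_k\ge1/C$, and so $\bar D\ge1/C$.
- If $\bar D<\chi(\bar x)^2$, then (20) forces $\sqrt{\chi(\bar x)}>\delta_*$, and a second use of (20) gives $\bar D\ge\delta_*^3/(2C_3)$.

Since $D_k\ge\bar D$, (23) holds in both cases. ∎

We also record a bound on the path length. By (8), (11) and (13), on any range $K_0\le k\le K$ where $\mathrm{Res}_k>\epsilon$,
$$\sum_{K_0\le k<K}\big(\|u_k\|+\|v_k\|\big)\le C/\epsilon.\tag{24}$$

**Corollary 1.** *Let the assumptions of Theorem 4 hold.*

*(a) Suppose that $\delta_k=O(k^{-1/3})$ on a set of indices of positive lower density, the other $B_k$ being arbitrary. Then an $\epsilon$-KKT point is found in $O(\epsilon^{-3/2})$ iterations.*

*(b) Suppose that $B_k=H_{q\lfloor k/q\rfloor}$ for an integer $q\ge1$. Then $C\sqrt q\,\epsilon^{-3/2}$ iterations suffice, with $C$ independent of $q$.*

*Proof.* (a) For large $K$, the sum in Theorem 4 is at least $K/(C(K^{-1/3}+\sqrt\epsilon))$. This forces $K\le C\epsilon^{-3/2}$.

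(b) Here $\delta_k\le C\sum_{q\lfloor k/q\rfloor\le i<k}\|s_i\|$, so (24) gives $\sum_{k<K}\delta_k\le Cq/\epsilon$. The Cauchy–Schwarz inequality and Theorem 4 yield $K^2\le C\epsilon^{-2}(q/\epsilon+K\sqrt\epsilon)$. ∎

Part (b) extends the lazy-Hessian rate of [18] to equality constraints.

A smaller feasibility tolerance $\epsilon_c$ is cheap to meet. Start from an $\epsilon$-KKT iterate with $\epsilon$ small. The standard steps $x\leftarrow x-J(x)^+c(x)$ then reduce $\|c\|$ quadratically and move a total distance $O(\epsilon)$. By (14), $O(\log\log(1/\epsilon_c))$ of them give $\|c\|\le\epsilon_c$ with $\chi\le C\epsilon$.

### 4.3 The PSB update

For $s\ne0$, put
$$\gamma=\nabla_x\mathcal L(x_k+s,y_k)-\nabla_x\mathcal L(x_k,y_k),\qquad\hat s=s/\|s\|,\qquad w_M=(\gamma-Ms)/\|s\|.$$
The PSB update of $B$ along $s$ is
$$B^+=B+w_B\hat s^T+\hat sw_B^T-(w_B^T\hat s)\hat s\hat s^T.$$
Let $\Pi=I-\hat s\hat s^T$. For every symmetric $M$,
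$$B^+-M=\Pi(B-M)\Pi+\big[w_M\hat s^T+\hat sw_M^T-(w_M^T\hat s)\hat s\hat s^T\big].$$
The two terms on the right are orthogonal in the Frobenius inner product. This gives the classical estimate (cf. [19])
$$\|B^+-M\|_F^2\le\|B-M\|_F^2-\|(B-M)\hat s\|^2+2\|w_M\|^2.\tag{25}$$

We obtain $B_{k+1}$ from $B_k$ by updating along $s_k$. If the accepted trial has a predecessor with $\|u'\|\le\Delta$, we then update along its displacement $s_k'$ too. Updates along rejected steps are used in [20]. No damping, truncation or restart is applied.

**Theorem 5.** *Let (A1), (A2) and (A6) hold, and run the plain version with these updates from any symmetric $B_0$.*

*(a) $\mathrm{Res}_k\to0$, and $\mathrm{Res}_k\le\epsilon$ for some $k\le C\epsilon^{-2}$.*

*(b) Suppose also that (A7) holds and that (KL) holds at a cluster point $x_*$. Then $x_k$ converges to the KKT point $x_*$, the sequence $\{B_k\}$ is bounded, and $\sum_k\mathrm{Res}_k^{2/3}<\infty$. So only $o(\epsilon^{-2/3})$ iterates fail to be $\epsilon$-KKT points.*

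*(c) If in (b) $\psi$ is a multiple of $\sqrt t$, then $\|x_k-x_*\|\le(C/k)^{k/6}$ for all large $k$.*

The hypothesis of (c) is the Polyak–Łojasiewicz inequality on the feasible set. It does not require $x_*$ to be isolated.

*Proof.* (a) Apply (25) with $M=0$, noting that $\|\gamma\|\le C\|s\|$. With $\pi_k=\|B_ks_k\|/\|s_k\|$, this gives
$$\|B_k\|_F^2+\sum_{i<k}\pi_i^2\le C(k+1).$$
By (9) and (18),
$$\chi_k\le C(1+\pi_k)(\|u_k\|+\|v_k\|)+C\sqrt{k+1}\,\big(\|v_k\|+\|u_k\|^2\big).$$
Suppose that $\mathrm{Res}_k>\epsilon$ for $K\le k\le2K$, where $K\ge1$. By averaging, using (24) and Theorem 1, some $k\in[K,2K)$ satisfies simultaneously
$$\pi_k\le C,\qquad\|u_k\|\le C/(\epsilon K),\qquad\|c_k\|+\|v_k\|\le C/K.$$
For this $k$, the inequality $\mathrm{Res}_k>\epsilon$ gives $t\le C(1+t^{-1}+t^{-2})$ with $t=\epsilon\sqrt K$. Hence $K\le C\epsilon^{-2}$. This proves the bound and shows that $\liminf\mathrm{Res}_k=0$. Theorems 1 and 2(b) then give the limit.

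(b) Theorem 3 gives $x_k\to x_*$ and $\sum\|d_k\|<\infty$. Let $E_k=B_k-H_k$, and let $\tilde B_k$ be the matrix after the first update. Put
$$\rho_k=\frac{\|E_ks_k\|}{\|s_k\|},\qquad\rho_k'=\frac{\|(\tilde B_k-H_k)s_k'\|}{\|s_k'\|},$$
with $\rho_k'=0$ if there is no second update. By (6), both displacements are $O(\|d_k\|)$. So (25) with $M=H_k$ gives
$$\|B_{k+1}-H_k\|_F^2\le\|E_k\|_F^2-\rho_k^2-\rho_k'^2+C\|d_k\|^2.$$
As $\|H_{k+1}-H_k\|_F\le C\|d_k\|$, we get $\|E_{k+1}\|_F\le\|E_k\|_F+C\|d_k\|$. Thus $E_k$ and $B_k$ are bounded. It follows in turn that
$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\rho_k^2-\rho_k'^2+C\|d_k\|.$$
Therefore $\omega_k=\rho_k+\rho_k'+\|d_k\|$ is square summable.

For large $k$, the second update is made whenever there is a predecessor. Since $\|\tilde B_k-B_k\|\le C(\rho_k+\|d_k\|)$, both $\|E_ks_k\|$ and $\|E_ks_k'\|$ are at most $C\omega_k\|d_k\|$. By (6) and (18), $\delta_k\|u_k\|\le C(\omega_k\|u_k\|+\|v_k\|)$. Now (19) gives
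$$\chi_{k+1}\le C\big(\omega_k\|u_k\|+\|v_k\|\big).\tag{26}$$
Eventually $\alpha_k=1$, so $\|c_{k+1}\|\le C\|d_k\|^2$ by Lemma 5. Hence
$$\mathrm{Res}_{k+1}\le C\big(\omega_k\|d_k\|+\|d_{k-1}\|^2\big).$$
By Hölder's inequality, $\sum(\omega_k\|d_k\|)^{2/3}\le(\sum\omega_k^2)^{1/3}(\sum\|d_k\|)^{2/3}<\infty$. This proves (b).

(c) For feasible $z$ near $x_*$ we now have $f(z)-f_*\le C\chi(z)^2$. Passing to a nearby feasible point, as in Theorem 3, gives
$$\phi_k(x)-f_*\le C\big(\chi(x)^2+\|c(x)\|\big)$$
for all $x$ near $x_*$. Apply this to the point $z_2$ of the accepted trial. For large $k$, Lemma 5 gives $e_{k+1}\le C(\chi_{k+1}^2+\|d_k\|^4)$.

By (26), (15) and (8),
$$\chi_{k+1}^2\le C(\omega_k+\chi_{k+1})D_k,\qquad\|d_k\|^4\le C\omega_kD_k.$$
Since $D_k\le e_k/\eta$, we obtain $e_{k+1}\le C(\omega_k+\chi_{k+1})e_k$. These factors are square summable. The arithmetic–geometric mean inequality then gives $e_k\le(C/k)^{k/2}$ for large $k$, and (17) completes the proof. ∎

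## 5 Examples

The examples concern the plain version. In each, the constraint is linear and the iterates are feasible, so vertical steps and corrections vanish. Superscripts in parentheses denote coordinates.

**Example 1 (without the safeguard, the condition in Theorem 2(b) is needed).** Take any $\tau_k\ge1$ with $\sum1/\tau_k<\infty$. Let $f=(x^{(1)})^2/2$, $c=x^{(2)}$, $x_0=(1,0)$ and $B_k=\tau_kI$. Each step multiplies $x^{(1)}$ by $1-1/(\tau_k+\lambda)$ for some $\lambda>0$. The product of these factors is positive, so the limit is not a KKT point.

**Example 2 (Theorem 4 is sharp for every error sequence).** Take any $\tau_k\ge0$. Let $F$ be a fixed smooth function with compact support and $F(t)=-2t$ on $[0,1]$. Let $f=F(\epsilon x^{(1)})$, $c=x^{(2)}$, $x_0=0$ and $B_k=\tau_kI$. The assumptions hold with constants independent of $\epsilon$.

While $0\le x_k^{(1)}\le1/\epsilon$, we have $\mathrm{Res}_k=2\epsilon$ and $\delta_k=\tau_k$. The step $u>0$ satisfies $(\tau_k+u/\beta)u\le2\epsilon$. Hence $(\tau_k+\sqrt\epsilon)u\le(2+\sqrt{2\beta})\epsilon$. So no $\epsilon$-KKT point is found by iteration $K$ whenever
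$$\sum_{k<K}\frac1{\tau_k+\sqrt\epsilon}\le\frac{\epsilon^{-2}}{2+\sqrt{2\beta}}.$$

**Example 3 (test (T2) is needed).** Let $f=((x^{(2)})^2-(x^{(1)})^2)/2$ and $c=x^{(3)}$. For $i\ge1$, let $W_i=\{k:|k-8^i|\le4^i\}$. Define
$$(\xi_k,t_k)=\begin{cases}\big(1-|k-8^i|/4^i,\ 1/k\big),&k\in W_i,\\ \big(0,\ k^{-4/3}\big),&k\notin\bigcup_iW_i.\end{cases}$$
Each $W_i$ contributes $O(2^{-i})$ to $\sum t_k$. So $F_k=\sum_{l\ge k}t_l$ is of exact order $k^{-1/3}$. Put
$$x_k=\big(\xi_k,\sqrt{\xi_k^2+2F_k},\,0\big).$$
Then $f(x_k)=F_k$ and $\chi_k^2=2\xi_k^2+2F_k=O(kt_k)$.

Let $u$ be the horizontal part of $x_{k+1}-x_k$. The difference $\xi_{k+1}-\xi_k$ is $O(k^{-2/3})$ for $k\in\bigcup_iW_i$, and is zero otherwise. Hence
$$\|u\|^2=O\big((\xi_{k+1}-\xi_k)^2+t_k^2/F_k\big)=o(t_k),\qquad -a^Tu=t_k(1+o(1)).$$
Put $\lambda=\|u\|/\beta$ and $z=-a-\lambda u$, and choose $B_k$ with reduced matrix $A=zz^T/(z^Tu)$ and all other entries zero. For large $k$ we have $A\succeq0$, $(A+\lambda I)u=-a$ and $\|B_k\|=O(k)$. So $u$ is trial $0$ when the Lanczos process is run to completion. It passes (T1), and the usual ratio of actual to predicted decrease tends to $2$.

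Without (T2), the algorithm started at a large index can therefore generate $\{x_k\}$. Although $\sum(1+\|B_k\|)^{-1}=\infty$, we have
$$\liminf\chi_k=0,\qquad\limsup\chi_k=\sqrt2.$$
So the ratio test alone gives neither Theorem 2(b) nor Theorem 3, even for a quadratic objective and linearly growing matrices.

## 6 Conclusions

After the modifications above, the convergence theorem of [1] needs no hypothesis on the Hessian approximations. The same algorithm has convergent iterates under (A6) and (KL), and its iteration bound improves from $\epsilon^{-2}$ to $\epsilon^{-3/2}$ as the approximations become accurate.

The results concern first-order criticality and assume exact solves with $J_k$. Second-order criticality, which [5] obtains with exact Hessians, is not treated. The sharpness in Example 2 is specific to this algorithm: without constraints, momentum methods improve on $\epsilon^{-2}$ under (A7) using gradients only [21]. No numerical experiments are reported.
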